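**TECHNICAL NOTE**

Claude

*Autonomous unpublished manuscript*

# The Number of Coordinates Needed for Finding the Projection of a Point onto a Multistage Polyhedron

**Abstract.** We study how many coordinates of a bounded point must be read in order to estimate its projection onto a well-conditioned polyhedron generated by decisions on a binary scenario tree of depth $T$. Let $\varepsilon$ be the root-mean-square error, let $\theta\le 1/2$ bound the contraction factor of the gradient projection method, and put $J=\log(1/\varepsilon)/\log(1/\theta)$. When $J$ and $\theta^2T/J$ exceed absolute constants, the worst-case number of coordinates lies between $(T/J)^{\Omega(J)}$ and $(T/\varepsilon)^{O(J)}$. The lower bound holds for every randomized algorithm, with one nonnegative decision per stage. Bounds of the same form are proved for linear optimization over an explicit polytope contained in the canonical simplex. Hence, multistage stochastic linear and quadratic programs cannot in general be solved from a number of scenarios polynomial in $T$ and $1/\varepsilon$, even with a bounded number of variables per stage.

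**Key Words.** Quadratic programming, projection onto a polyhedron, gradient projection, multistage stochastic programming, sample complexity.

## 1. Introduction

Michelot (Ref. 1) gave a finite algorithm for the projection onto the canonical simplex, motivated by gradient projection methods (Ref. 2). That projection is governed by one scalar multiplier. For suitably bounded data, the multiplier can be estimated from a sample of coordinates whose size does not depend on the dimension. We ask what remains of this property when simple sets such as simplices are placed at the nodes of a tree and coupled weakly.

This is also a basic question of multistage stochastic programming, where the coordinates are scenarios and cannot be enumerated. For several classes of problems, the cost is polynomial in $1/\varepsilon$ when the number $T$ of stages is fixed (Refs. 3–6). It is polynomial in $T$ for fixed $\varepsilon$ in optimal stopping (Ref. 7) and, under suitable normalizations, in packing and convex problems (Refs. 8–9). Shapiro and Nemirovski (Refs. 3–4) argued, from estimates for the sample average method, that multistage problems are intractable in general. Lower bounds valid for all algorithms are known for Markov decision processes (Refs. 10–11), where the actions affect the unknown random transitions. We know of no earlier superpolynomial bound of this kind for convex problems with exogenous noise and a bounded number of variables per stage.

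In this note, we prove such a bound and a matching upper bound. For the polyhedra of Section 2, with fixed distortion $0<\theta\le1/2$, large $T$, and small $\varepsilon\ge T^{-O(1)}$, the number of scenarios needed is
$$T^{\Theta(\log(1/\varepsilon))}.$$
Up to an absolute constant, the exponent is the number of iterations of the gradient projection method. Section 3 gives the lower bound and Section 4 the algorithm. Section 5 treats a linear program that describes investment in one stock.

The lower bound uses two known devices: moment matching for the absolute value (Ref. 12), and composition of distributions that agree on small sets of coordinates (Refs. 13–14). The new step is a block of $L$ stages which hides one bit from any $O(\sqrt L)$ scenarios, while a single decision per stage still extracts a constant fraction of it. The upper bounds adapt the recursive evaluation of gradient steps of Refs. 8–9 and the Picard iteration of Ref. 15.

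## 2. Preliminaries

Logarithms are to base 2, $|\cdot|$ is the Euclidean norm, and $u_+=\max(u,0)$. Let $\Omega=\{-1,1\}^T$ and $n=2^T$. We write $E_\omega$ for the average over $\Omega$, and $\mathbb E$ for the expectation over any other randomness. Functions on $\Omega$ carry the norm $\|c\|^2=E_\omega|c(\omega)|^2$.

A *node* of date $t\in\{1,\dots,T\}$ is a word $v\in\{-1,1\}^{t-1}$. A *policy* $a$ assigns a vector $a_v\in\mathbb R^d$ to each node. We put $a_t(\omega)=a_{(\omega_1,\dots,\omega_{t-1})}$ and regard $a$ as the function $a(\omega)=(a_1(\omega),\dots,a_T(\omega))$.

For each node, let $S_v\subset\mathbb R^d$ be a polyhedron containing $0$. For each $\omega$, let $M(\omega)$ be a $d'\times dT$ matrix of spectral norm at most $T$, and put $(Ma)(\omega)=M(\omega)a(\omega)$. We call
$$K=\{Ma \mid a_v\in S_v\ \text{for all }v\}$$
a *multistage polyhedron of distortion* $\theta$ if
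$$(1-\theta)\|a\|^2\le\|Ma\|^2\le\|a\|^2\quad\text{for every policy }a. \tag{1}$$

Given $c:\Omega\to\mathbb R^{d'}$ with $|c(\omega)|\le1$, the projection $p_K(c)$ solves
$$\text{(P)}\qquad \min \|z-c\|,\quad z\in K.$$
A *query* at $\omega$ returns $c(\omega)$, $M(\omega)$, and the sets $S_v$ along $\omega$. Queries may be adaptive and randomized, so they can reproduce the sampling of a scenario conditionally on any history. We count the worst-case number of queries for two tasks.

**(P1)** Given $\omega$, return $\hat p(\omega)$, so that $E_\omega\mathbb E|\hat p(\omega)-p_K(c)(\omega)|^2\le\varepsilon^2$.

**(P2)** Estimate $\operatorname{dist}(c,K)$ with root-mean-square error at most $\varepsilon$.

The rest of this section constructs the points used in the lower bounds.

**Lemma 2.1.** For every integer $k\ge2$, there are two laws $\mu^+,\mu^-$ of an angle $\alpha$ which give the same mean to each trigonometric polynomial of degree at most $k$, and which satisfy
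$$\mathbb E^\pm\sin^2\alpha\le\frac{3}{2k^2},\qquad \mathbb E^+|\sin\alpha|-\mathbb E^-|\sin\alpha|\ge\frac1{40k}.$$

**Proof.** Consider the Jackson kernel
$$F(\alpha)=\Big(\frac{\sin k\alpha}{\sin\alpha}\Big)^4=\Big(\sum_{|j|<k}(k-|j|)e^{2ij\alpha}\Big)^2=\sum_{|j|\le2k-2}F_je^{2ij\alpha}.$$
Here $F_j\ge0$, $\sum_jF_j=k^4$, and $F_0=(2k^3+k)/3\in[2k^3/3,k^3]$.

Let $\mu^-$ give mass $F(\alpha)/(6kF_0)$ to each of the $6k$ multiples of $2\pi/(6k)$ on the circle. Define $\mu^+$ by the same formula on this grid shifted by $\pi/(6k)$. On either grid, the average of a trigonometric polynomial of degree less than $6k$ is its constant coefficient. Hence, both measures are probabilities, and they agree up to degree $k$. Since $F(\alpha)\sin^2\alpha\le(\sin k\alpha/\sin\alpha)^2$, the mean of $\sin^2\alpha$ is at most $k/F_0\le 3/(2k^2)$.

Next, $|\sin\alpha|=\sum_jf_je^{2ij\alpha}$, with $f_j=2/[\pi(1-4j^2)]$. The coefficient of $F(\alpha)|\sin\alpha|$ at frequency $6kl$ is
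$$g_l=\sum_jF_jf_{3kl-j}.$$
It is negative for $l\ne0$. For $l=\pm1$, we have $|3kl-j|\le5k$, so that $|g_l|\ge k^2/(50\pi)$. Averaging the Fourier series over the two grids gives
$$\mathbb E^+|\sin\alpha|-\mathbb E^-|\sin\alpha|=-\frac2{F_0}\sum_{l\text{ odd}}g_l\ge\frac{2}{25\pi k}\ge\frac1{40k}.\qquad\square$$

Fix an integer $\ell\ge20$, and put
$$L=\ell^2,\qquad k=20\ell,\qquad\rho=10^{-4}.$$
A *block* is a tree of depth $L$, with leaves $\xi\in\{-1,1\}^L$. For a scalar policy $a$ on a block, define
$$Xa=\sum_{t=1}^La_t\xi_t,\qquad Da=\frac1\ell\sum_{t=1}^La_t.$$
The map $X$ is an isometry onto the functions of mean zero, and $\|D\|\le1$. The adjoint of $X$ is
$$(X^*Y)_t=E_\xi[\xi_tY\mid\xi_1,\dots,\xi_{t-1}].$$
We put
$$\Lambda(Y)=E_\xi\,D\big[(X^*Y)_+\big].$$
This functional is positively homogeneous and unchanged by the addition of a constant. Moreover,
$$0\le\Lambda(Y)\le\|Y\|,\qquad|\Lambda(Y+\eta)-\Lambda(Y)|\le\frac1\ell\sum_t\|(X^*\eta)_t\|. \tag{2}$$

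For a sign $\sigma$, a *wave of type* $\sigma$ is the random function
$$s(\xi)=\sin\Big(\varphi+\sum_{t=1}^L\alpha_t\xi_t\Big).$$
Here $\varphi$ is uniform on the circle, $\alpha_1=\pi/2$, and $\alpha_2,\dots,\alpha_L$ have law $\mu^\sigma$, all these variables being independent.

**Lemma 2.2.** We have $E_\xi s=0$ and $\mathbb E^+\Lambda(s)-\mathbb E^-\Lambda(s)\ge\rho$.

**Proof.** First, $E_\xi s=\sin\varphi\prod_t\cos\alpha_t=0$. Similarly,
$$(X^*s)_t=\cos\Big(\varphi+\sum_{i<t}\alpha_i\xi_i\Big)\sin\alpha_t\prod_{i>t}\cos\alpha_i.$$
Put $b_\sigma=\mathbb E^\sigma|\sin\alpha|$ and $h_\sigma=\mathbb E^\sigma|\cos\alpha|$. Integrating first over $\varphi$, we obtain
$$\pi\ell\,\mathbb E^\sigma\Lambda(s)=h_\sigma^{L-1}+b_\sigma\sum_{i=0}^{L-2}h_\sigma^i.$$
Lemma 2.1 gives $b_\sigma\le5/(4k)$ and $h_\sigma\ge1-3/(2k^2)$. All the powers of $h_\sigma$ above therefore lie in $[1-3/800,1]$. The difference between the two right-hand sides is at least
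$$(L-1)\Big(\frac1{40k}-\frac3{800}\cdot\frac5{4k}\Big)-\frac3{800}\ \ge\ \frac{L-1}{1000\ell}-\frac3{800}\ \ge\ \frac{\ell}{2000}.$$
Finally, $1/(2000\pi)>\rho$. $\square$

We now define laws $\mathcal L_j^\sigma$ on functions $c:\{-1,1\}^{jL}\to\{-1,1\}$. Under $\mathcal L_0^\sigma$, we have $c=\sigma$. For $j\ge1$, draw a wave $s$ of type $\sigma$. Then, independently for each leaf $\xi$ of the first block, draw a sign $\tau_\xi$ of mean $s(\xi)$, and draw $c_\xi=c(\xi,\cdot)$ from $\mathcal L_{j-1}^{\tau_\xi}$.

**Lemma 2.3.** On any set of fewer than $(k+1)^j$ coordinates, $\mathcal L_j^+$ and $\mathcal L_j^-$ have the same marginal. An algorithm that reads fewer than $(k+1)^j$ coordinates has the same output law under both.

**Proof.** The case $j=0$ is trivial. Let $j\ge1$, and fix such a set. At most $k$ leaves $\xi$ have $(k+1)^{j-1}$ or more of its elements below them. By induction, the marginal below any other $\xi$ does not depend on $\tau_\xi$.

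Given $s$, the probability of any assignment of values to the set is thus a multilinear polynomial in at most $k$ of the numbers $s(\xi)$. It is a trigonometric polynomial of degree at most $k$ in each $\alpha_t$. By Lemma 2.1 and independence, its mean does not depend on $\sigma$.

Once the random choices of an algorithm are fixed, each possible transcript prescribes the values of $c$ on a fixed set of coordinates. This gives the second assertion. $\square$

The next lemma shows that certain nested quantities nevertheless distinguish the two laws.

**Lemma 2.4.** Let $0<\gamma\le10^{-11}$, $\ell\ge6/\gamma$, and $\beta\in\{0,1\}$. Let $y_j$ be real functions of $c:\{-1,1\}^{jL}\to\{-1,1\}$, with $y_0(c)=c$. Suppose that, for $1\le j\le m$ and $Y(\xi)=y_{j-1}(c_\xi)$,
$$|y_j(c)-\beta E_\xi Y-\gamma\Lambda(Y)|\le2\gamma^2\|Y-\beta E_\xi Y\|. \tag{3}$$
Then, under the laws $\mathcal L_m^\pm$,
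$$\mathbb E^+y_m-\mathbb E^-y_m\ge2(\gamma\rho/4)^m.$$

**Proof.** Write $\mathbb E^\sigma y_j=u_j+\sigma\delta_j$. We prove by induction that
$$\delta_j\ge(\gamma\rho/4)^j,\qquad\big(\mathbb E^\sigma(y_j-\beta u_j)^2\big)^{1/2}\le16\delta_j/\rho\quad\text{for both }\sigma. \tag{4}$$
This holds for $j=0$. Assume it for $j-1$, and put $u=u_{j-1}$, $\delta=\delta_{j-1}$, $\nu=16\delta/\rho$. Then
$$Y=u+\delta s+\eta,$$
where, given $s$, the $\eta(\xi)$ are independent and centered, with variance at most $\nu^2$. Also, $\mathbb E\|Y-\beta E_\xi Y\|^2\le\mathbb E\|Y-\beta u\|^2\le\nu^2$.

Each value of $(X^*\eta)_t$ is an average of $2^{L-t+1}$ terms $\pm\eta(\xi)$. Hence, the root mean square of $\sum_t\|(X^*\eta)_t\|$ is at most $\nu\sum_{i\ge1}2^{-i/2}\le3\nu$. That of $E_\xi\eta$ is at most $2^{-L/2}\nu$. From (2), (3), and $E_\xi s=0$, we get
$$y_j=\beta u+\gamma\delta\Lambda(s)+e,$$
where, under either law,
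$$(\mathbb Ee^2)^{1/2}\le(2^{-L/2}+3\gamma/\ell+2\gamma^2)\nu\le3\gamma^2\nu\le\gamma\delta\rho/4.$$
Lemma 2.2 now yields $\delta_j\ge\gamma\delta\rho/4$.

Since $0\le\Lambda(s)\le1$, the root mean square of $y_j-\beta u$ is at most $2\gamma\delta$. In particular, $\beta|u_j-u|\le2\gamma\delta$. The root mean square of $y_j-\beta u_j$ is therefore at most $4\gamma\delta\le16\delta_j/\rho$, which proves (4). $\square$

## 3. Projection of a Point onto a Multistage Polyhedron

We first describe the polyhedron. Let $\gamma,\ell$ be as in Lemma 2.4, and let $T\ge mL$. Divide the first $mL$ dates into consecutive blocks $B_1,\dots,B_m$ of length $L$. For a scalar policy, put
$$X_ia=\sum_{t\in B_i}a_t\omega_t,\qquad D_ia=\frac1\ell\sum_{t\in B_i}a_t,$$
and include in $X_m a$ the terms $a_t\omega_t$ with $t>mL$. Define
$$Ma=\frac1{1+\gamma}\big(-\gamma D_1a,\ X_1a-\gamma D_2a,\ \dots,\ X_{m-1}a-\gamma D_ma,\ X_ma\big),\qquad K=\{Ma\mid a\ge0\}.$$

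We have $\sum_i\|X_ia\|^2=\|a\|^2$ and $\sum_i\|D_ia\|^2\le\|a\|^2$. Hence,
$$\frac{1-\gamma}{1+\gamma}\|a\|\le\|Ma\|\le\|a\|,$$
and (1) holds for every $\theta\ge4\gamma$. The spectral norm of $M(\omega)$ is at most $\sqrt T$. As a multistage program, (P) has one nonnegative decision per stage and two running sums as state variables.

For $c:\{-1,1\}^{mL}\to\{-1,1\}$, regarded as a function on $\Omega$, put $\tilde c=(0,\dots,0,c)$. Let $g$ be the constant function $(1,0,\dots,0)$.

**Lemma 3.1.** There are functions $y_0,\dots,y_m$, satisfying the hypotheses of Lemma 2.4 with $\beta=0$, such that $y_m(c)=-\langle p_K(\tilde c),g\rangle$.

**Proof.** Since $K$ is a cone, we may omit the factor $1/(1+\gamma)$. We solve (P) one block at a time. For $w\in\mathbb R$, put $\Phi_0(w;c)=\frac12(w-c)^2$ and
$$\Phi_j(w;c)=\min_{a\ge0}E_\xi\Big[\tfrac12(w-\gamma Da)^2+\Phi_{j-1}(Xa;c_\xi)\Big], \tag{5}$$
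where $a$ is a policy on one block. Decisions after date $mL$ only add variance, so they vanish at the optimum. Thus, $2\Phi_m(0;c)=\operatorname{dist}(\tilde c,K)^2$.

We claim that $\Phi_j(\cdot;c)$ is convex and has derivative $w-y_j(w;c)$, where $y_j(\cdot;c)$ has Lipschitz constant at most $2\gamma^2$. This is true for $j=0$. Assume it for $j-1$. The objective in (5) is then jointly convex and differentiable. It is strongly convex in $a$, because $X$ is an isometry. Let $a(w)$ be its minimizer. The function $\Phi_j$ is convex, and the envelope theorem gives the stated derivative, with
$$y_j(w;c)=\gamma E_\xi Da(w).$$

Since $X^*X=I$, the optimality conditions for $a=a(w)$ read
$$a=\big[\gamma D^*(w-\gamma Da)+X^*Y_a\big]_+,\qquad Y_a(\xi)=y_{j-1}\big((Xa)(\xi);c_\xi\big). \tag{6}$$
The right-hand side has Lipschitz constants $3\gamma^2$ in $a$ and $\gamma$ in $w$. Hence, $a(\cdot)$ has Lipschitz constant at most $\gamma/(1-3\gamma^2)\le2\gamma$, and the claim follows.

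Put $y_j(c)=y_j(0;c)$ and $Y(\xi)=y_{j-1}(c_\xi)$. At $w=0$ and $a=0$, the right-hand side of (6) equals $(X^*Y)_+$. Therefore,
$$\|a(0)-(X^*Y)_+\|\le3\gamma^2\|a(0)\|,\qquad\|a(0)\|\le2\|Y\|.$$
This gives $|y_j(c)-\gamma\Lambda(Y)|\le6\gamma^3\|Y\|$, which implies (3).

Finally, for $j=m$, the first component of $p_K(\tilde c)$ is $-\gamma Da(0)$. Its mean is $-y_m(c)$. $\square$

We can now prove the main result.

**Theorem 3.1.** Let $0<\theta\le1/2$ and $J=\log(1/\varepsilon)/\log(1/\theta)$. Suppose that $J\ge120$ and $T\ge10^{22}J/\theta^2$. There is a multistage polyhedron $K$ of distortion $\theta$, with $d=1$ and $S_v=[0,\infty)$, for which every randomized algorithm for (P1) or (P2) needs at least
$$(T/J)^{J/480}$$
queries. This holds even if $K$ is known in advance.

**Proof.** Take
$$\gamma=10^{-11}\theta,\qquad m=\lfloor J/120\rfloor,\qquad\ell=\lfloor\sqrt{T/m}\rfloor. \tag{7}$$
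Then $\ell\ge6/\gamma$ and $4\gamma\le\theta$. Put $\delta=(\gamma\rho/4)^m$. Since $\gamma\rho/4\ge2^{-52}\theta\ge\theta^{53}$ and $\varepsilon\le\theta^{120m}$, we have
$$\delta\ge\delta^2>16\varepsilon. \tag{8}$$
Moreover,
$$(k+1)^m\ge(T/m)^{m/2}\ge(T/J)^{J/480}.$$
Suppose that an algorithm makes fewer than $(k+1)^m$ queries, and draw $c$ from $\mathcal L_m^\sigma$. By Lemmas 2.4 and 3.1,
$$\mathbb E^+y_m-\mathbb E^-y_m\ge2\delta. \tag{9}$$

Consider (P1) for the point $\tilde c$, with $\omega$ uniform. The mean of the first component of $\hat p(\omega)$ is within $\varepsilon$ of $-\mathbb E^\sigma y_m$. By Lemma 2.3, this mean does not depend on $\sigma$. Then (9) gives $\delta\le\varepsilon$, contrary to (8).

Consider (P2), and put $f(z)=\frac12\operatorname{dist}(z,K)^2$. This function is convex, and its gradient $z-p_K(z)$ is nonexpansive. Hence,
$$0\le f(\tilde c+\delta g)-f(\tilde c)-\delta y_m(c)\le\delta^2/2.$$
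By (9), the means of $f(\tilde c+\delta g)-f(\tilde c)$ under the two laws differ by at least $\delta^2$.

Let $z$ be either $\tilde c$ or $\tilde c+\delta g$. The point $z/2$ is admissible, its distance to $K$ is at most 1, and $f(z)=2\operatorname{dist}(z/2,K)^2$. Run the algorithm on $z/2$, truncate its output to $[0,1]$, square it, and double it. This estimates $f(z)$ with mean absolute error at most $4\varepsilon$. Lemma 2.3 gives $|\mathbb E^+f(z)-\mathbb E^-f(z)|\le8\varepsilon$ for both choices of $z$. Thus $\delta^2\le16\varepsilon$, again contrary to (8). $\square$

## 4. Algorithm

Let $K$ be any multistage polyhedron of distortion $\theta\in(0,1)$, and let $0<\varepsilon\le1/2$. Put
$$\kappa=\frac1{1-\theta},\qquad j_*=\Big\lceil\frac{\log(4\kappa/\varepsilon^2)}{\log(1/\theta)}\Big\rceil,\qquad N=\Big\lceil\frac{40\kappa^2T^4}{\varepsilon^2}\Big\rceil.$$

**Description.** A recursive procedure returns an estimate $\hat a^j_v$ at a node $v$. All calls use independent random choices. We write $\hat a^j(\omega)$ for the vector obtained by one call at each node along $\omega$.

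*Step 1. Initialization.* For $j=0$, return $\hat a_v^0=0$.

*Step 2. Iteration.* Let $v$ have date $t$. Draw $N$ independent uniform scenarios $\omega$ through $v$. For each of them, compute $\hat a^j(\omega)$ and
$$G(\omega)=\hat a^j(\omega)-M(\omega)^{\mathsf T}\big(M(\omega)\hat a^j(\omega)-c(\omega)\big).$$
Return as $\hat a_v^{j+1}$ the projection onto $S_v$ of the average of the components $G_t(\omega)$.

*Step 3. Output.* Given $\omega$, return the average $\hat p(\omega)$ of $N$ independent copies of $M(\omega)\hat a^{j_*}(\omega)$.

**Convergence.** The following bound does not depend on $d$ or $d'$.

**Theorem 4.1.** For multistage polyhedra of distortion $\theta\in(0,1)$ and $0<\varepsilon\le1/2$, tasks (P1) and (P2) can be performed with $(\kappa T/\varepsilon)^{Cj_*}$ queries, where $C$ is an absolute constant.

**Proof.** Let $a^*$ be the optimal policy. Since $0\in K$, we have $\|Ma^*\|\le1$ and $\|a^*\|^2\le\kappa$. Let $\Pi$ denote projection onto $S_v$ at every node. The optimality conditions are
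$$a^*=\Pi\big((I-M^*M)a^*+M^*c\big),$$
where $(M^*z)_v$ is the average of $(M(\omega)^{\mathsf T}z(\omega))_t$ over the scenarios through $v$. By (1), $\|I-M^*M\|\le\theta$.

Put $e_j^2=E_\omega\mathbb E|\hat a^j(\omega)-a^*(\omega)|^2$ and $\bar a^j_v=\mathbb E\hat a^j_v$. Then $\|\bar a^j-a^*\|\le e_j$. The average formed in Step 2 has mean $((I-M^*M)\bar a^j+M^*c)_v$.

Suppose that $e_j^2\le\kappa$, as is true for $j=0$. Then $E_\omega\mathbb E|\hat a^j(\omega)|^2\le4\kappa$. Since $|G(\omega)|\le T^2|\hat a^j(\omega)|+T$, we get $E_\omega\mathbb E|G(\omega)|^2\le10\kappa T^4$. The projections are nonexpansive, so separating bias and variance gives
$$e_{j+1}^2\le\theta^2e_j^2+10\kappa T^4/N\le\theta e_j^2+\varepsilon^2/(4\kappa).$$
Thus $e_j^2\le\kappa$ for all $j$, and $e_{j_*}^2\le\kappa\theta^{j_*}+\varepsilon^2/4\le\varepsilon^2/2$. The mean-square error in Step 3 is at most $e_{j_*}^2+4\kappa T^2/N\le\varepsilon^2$.

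The number of queries in one call satisfies $q_0=0$ and $q_{j+1}\le N(1+Tq_j)$. Hence, (P1) takes at most $(2NT)^{j_*+1}$ queries.

For (P2), put $A=E_\omega\mathbb E|c(\omega)-\hat p(\omega)|^2$. By the triangle inequality, $|\sqrt A-\operatorname{dist}(c,K)|\le\varepsilon$. Since $0\in S_v$, induction gives $|\hat a^j_v|\le(2T^3)^j$. Therefore,
$$|c(\omega)-\hat p(\omega)|^2\le R:=4(2T^3)^{2j_*+2}.$$
An average $\hat A$ of $\lceil R^2/\varepsilon^4\rceil$ independent samples satisfies
$$\mathbb E\big(\sqrt{\hat A}-\sqrt A\big)^2\le\mathbb E|\hat A-A|\le\varepsilon^2.$$
This performs (P2) with error $2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ at most doubles $j_*$. $\square$

For $\theta\le1/2$, we have $\kappa\le2$ and $j_*\le2J+4$. Theorems 3.1 and 4.1 therefore give the following result.

**Corollary 4.1.** Under the hypotheses of Theorem 3.1, the worst-case query complexity of each of (P1) and (P2), over multistage polyhedra of distortion $\theta$, lies between $(T/J)^{J/480}$ and $(T/\varepsilon)^{O(J)}$. If also $\varepsilon\ge T^{-b}$ for a fixed $b$, it is $T^{\Theta(J)}$, with constants depending only on $b$.

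**Implementation.** The algorithm uses only matrix-vector products, averages, and projections onto single sets $S_v$. When these sets are translates of canonical simplices, the projections can be computed by the algorithm of Ref. 1.

## 5. A Polytope Contained in the Canonical Simplex

For $x\in\mathbb R^n$, indexed by $\Omega$, let $x(v)$ be the sum of the coordinates below $v$. For $0<r\le1/4$, put
$$K_r=\Big\{x\ge0\ \Big|\ \sum_\omega x_\omega=1,\quad\tfrac12x(v)\le x(v,1)\le\tfrac{1+r}2x(v)\ \text{for all }v\Big\}.$$
This is a one-sided version of the set of sources studied in Ref. 16. Its elements are given by
$$nx_\omega=\prod_{t=1}^T\big(1+ra_t(\omega)\omega_t\big),\qquad0\le a_v\le1.$$
Thus, $nx$ is the final wealth of an investor who holds a fraction $a_t$ in a stock with return $r\omega_t$, and the rest in cash. We have $\|nx\|^2\le(1+r^2)^T$.

For $c:\Omega\to[-1,1]$, consider
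$$V(c)=\max_{x\in K_r}\sum_\omega c(\omega)x_\omega.$$
This is a multistage linear program with two variables per stage, namely the amounts held in stock and in cash. A query returns one value $c(\omega)$.

**Theorem 5.1.** Let $J=\log(1/\varepsilon)\ge600$, and consider the estimation of $V(c)$ with root-mean-square error at most $\varepsilon$.

(i) If $T\ge4\cdot10^{22}J$, there is an $r$ with $r^2T\le J$ for which every randomized algorithm needs at least $(T/J)^{J/480}$ queries.

(ii) If $T\ge10^{22}J^2$, there is an $r$ with $r^2T\le1$ for which every randomized algorithm needs at least $T^{J/(480\log J)}$ queries.

(iii) If $0<r\le1/4$ and $r^2T\le J$, then $(T/\varepsilon)^{O(J)}$ queries suffice.

**Proof.** Let $U_v$ be the optimal value from $v$ with unit wealth, so that $U_\omega=c(\omega)$. Put $Z_v=\frac12(U_{v,1}-U_{v,-1})\in[-1,1]$. Dynamic programming gives
$$U_v=\tfrac12(U_{v,1}+U_{v,-1})+r(Z_v)_+.$$
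Summing along a scenario, we obtain
$$c+r\sum_t(Z_t)_+=V(c)+\sum_tZ_t\omega_t. \tag{10}$$

For the lower bounds, let $\gamma,\ell$ be as in Lemma 2.4, and take $r=\gamma/\ell$. Let $y_j(c)$ be the optimal value for a payoff $c$ on $j$ blocks. Additional final dates on which $c$ does not depend leave this value unchanged. With $Y(\xi)=y_{j-1}(c_\xi)$, identity (10) for the first block becomes
$$Y+\gamma D(Z_+)=y_j(c)+XZ.$$
Taking the mean, and then applying $X^*$, we get
$$y_j(c)=E_\xi Y+\gamma E_\xi D(Z_+),\qquad\|Z-X^*Y\|\le\gamma\|Z\|.$$
Since $\|X^*Y\|=\|Y-E_\xi Y\|$, it follows that $\|Z\|\le2\|Y-E_\xi Y\|$. Hence, (3) holds with $\beta=1$. By Lemmas 2.3 and 2.4, at least $(k+1)^m$ queries are needed whenever $mL\le T$ and $(\gamma\rho/4)^m>\varepsilon$.

With $\ell=\lfloor\sqrt{T/m}\rfloor$, we have $r^2T\le4\gamma^2m$. Part (i) follows from the choice (7) with $\theta=1/2$.

For (ii), take $m=\lfloor J/(60\log J)\rfloor\ge1$ and $\gamma=10^{-11}m^{-1/2}$, with the same formula for $\ell$. Then $\ell\ge6/\gamma$, $r^2T\le1$, and
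$$(\gamma\rho/4)^m\ge(2^{-52}m^{-1/2})^m>2^{-J}.$$
Since $m\le\sqrt T$, we have $(k+1)^m\ge T^{m/4}\ge T^{J/(480\log J)}$.

For (iii), identity (10) shows that $Z_v$, at date $t$, is the average of
$$\omega_t\Big(c(\omega)+r\sum_{i>t}(Z_i(\omega))_+\Big) \tag{11}$$
over the scenarios through $v$. Put $\hat Z^0=0$. To obtain $\hat Z_v^{j+1}$, average (11) over $N$ independent scenarios through $v$, replacing each $Z_i$ by an independent recursive estimate $\hat Z_i^j$. Then truncate the result to $[-1,1]$.

Divide the dates into $B\le32J+1$ consecutive groups, each of length at most $1/(16r^2)$. Let $(e_h^j)^2$ be the sum of $E_\omega\mathbb E(\hat Z^j_t-Z_t)^2$ over the dates of group $h$. The operator $X^*$ for the whole tree has norm 1. By the Cauchy–Schwarz inequality within each group, the bias before truncation has norm at most $\frac14\sum_{h'\ge h}e^j_{h'}$ on group $h$. Each sample is bounded by $2T$. Hence,
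$$e_h^{j+1}\le\frac14\sum_{h'\ge h}e_{h'}^j+\frac{2T^{3/2}}{\sqrt N}.$$
Thus, $A_j=\max_h2^{h-B}e_h^j$ satisfies
$$A_{j+1}\le A_j/2+2T^{3/2}/\sqrt N.$$
The same estimate applied to (11) itself gives $A_0\le1+A_0/2$, so that $A_0\le2$.

Finally, estimate $V(c)$ by averaging $c+r\sum_t(\hat Z_t^j)_+$ over $N$ independent scenarios. By (10), the bias is at most $2^BA_j$, and the standard deviation is at most $2T/\sqrt N$. The choices
$$j=B+\lceil J\rceil+3,\qquad N=\lceil256\cdot4^BT^3/\varepsilon^2\rceil$$
make the total error at most $\varepsilon$. The number of queries is at most $(2NT)^{j+1}=(T/\varepsilon)^{O(J)}$. $\square$

In case (ii), every feasible wealth has second moment less than 3. Any given policy can then be evaluated from $O(\varepsilon^{-2})$ scenarios, so the difficulty lies entirely in the optimization.

## 6. Concluding Remarks

For distortion $\theta=0$, one iteration of Section 4 suffices, and the number of queries is polynomial in $T$ and $1/\varepsilon$. For every fixed $\theta\in(0,1/2]$ and $\varepsilon=1/T$, it is $T^{\Theta(\log T)}$. An arbitrarily weak coupling between the nodes therefore destroys polynomial sample complexity.

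The proof of Theorem 3.1 uses finitely many points. The half-lines $S_v$ can thus be replaced by sufficiently long segments, that is, by one-dimensional simplices. The lower bounds also hold, up to a factor 2, for quantum queries. Indeed, the output probabilities after $q$ such queries are polynomials of degree at most $2q$ in the values $c(\omega)$ (Ref. 17), and Lemma 2.3 applies to each monomial.

The constants are very large, and the lower bounds are of asymptotic interest only. We have not determined the best constant in the exponent, nor its dependence on $\theta$ as $\theta$ tends to 1.
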